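# The Projection onto the $\ell_{1,\infty}$ Ball Has No Short Piecewise Linear Formula; Application to ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Projections that promote sparsity are used both to train neural networks and as layers inside them. The projection onto the $\ell_1$ ball has a short formula made of sums, sorting and constant factors, so it is itself a small ReLU network. In this paper, we show that the projection onto the $\ell_{1,\infty}$ ball has no such formula, although it is piecewise linear and computable in linear time. For $n\times m$ matrices with $m\ge n^2$, the shortest formula has length $\mathrm{lcm}(1,\dots,n)=e^{(1+o(1))n}$, up to a factor polynomial in $m$. For square matrices, its length is $\exp\big(n/(\ln n)^{1+o(1)}\big)$. Arbitrary real constants are allowed. Moreover, in the square case, an exact ReLU network with real weights and polynomially many neurons needs $\Omega(n/\ln^2n)$ layers. The obstruction is arithmetic: the slopes of the projection involve reciprocals of Egyptian fractions, which contain too many primes.

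## I. Introduction

Sparse neural networks are cheaper to store and to run than dense ones, and projections onto norm balls are a standard way to obtain sparsity. A projection can be applied to the weights during training [1], or placed inside the network as a layer [2].

For the $\ell_1$ ball, such a layer needs no new kind of operation. The projection of $y\in\mathbb R^m$ onto the unit ball is soft thresholding at the level
$$\max\Big(0,\ \max_{1\le k\le m}\frac{s_k-1}{k}\Big),\tag{1}$$
where $s_k$ is the sum of the $k$ largest $|y_i|$ [3]. With a sorting network [4], this becomes a ReLU network with $O(m\log m)$ neurons and $O(\log m)$ layers.

To remove whole columns of a matrix $Y\in\mathbb R^{n\times m}$, one uses instead the norm
$$\|Y\|_{1,\infty}=\sum_{j=1}^m\max_{1\le i\le n}|Y_{i,j}|.$$
Its ball has several exact projection algorithms, based on sorting [5], active sets [6], and the reversed total order of Perez, Condat and Barlaud [1]. Condat recently reached the optimal time $O(nm)$ [7]. All these algorithms divide by a sum of reciprocals of column counts, which depends on the input. Yet the projection is piecewise linear, so some formula avoids this division. Is there a short one, like (1)? Network representations of the simplex and $\ell_1$ projections have been discussed [8], [9], and the bi-level substitute for the $\ell_{1,\infty}$ projection [10] inherits a short formula from (1). The exact $\ell_{1,\infty}$ case does not seem to have been considered.

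Few lower bounds are known for networks with real weights. Hertrich and Loho [11] ask whether some efficiently computable piecewise linear function requires superpolynomially many neurons, and prove such bounds for input-convex networks. Telgarsky [12] obtains trade-offs between size and depth by counting pieces along a line. Krishnan and Mossel [13] obtain them for functions whose values on the Boolean cube are linearly independent over $\mathbb Q$. Neither trade-off applies here, since the projection has polynomially many pieces along every line and all its coefficients are rational. Divisibility arguments appear in depth lower bounds [14], [15], but only for restricted rational weights.

In this paper, we estimate the length $D(n,m)$ of the shortest formula for the projection. Let $\Lambda=\mathrm{lcm}(1,\dots,n)$. For $n\ge8$ and $m\ge n^2$, we prove
$$\frac{m\Lambda}{6\log_2(m\Lambda)}\le D(n,m)\le m^{O(1)}\Lambda,\tag{2}$$
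and for square matrices we prove
$$\exp\Big((1-o(1))\frac n{\ln n}\Big)\le D(n,n)\le\exp\Big(O\Big(\frac{n\ln\ln n}{\ln n}\Big)\Big).\tag{3}$$
The closest earlier argument is the dimension count of [13]. We replace independence over $\mathbb Q$ by a bound on common denominators that remains valid for real weights.

Moreover, we deduce a trade-off between size and depth for ReLU networks, and an exponential bound on their bit size at every depth. We do not obtain a superpolynomial bound on the number of neurons when depth and weights are both unrestricted. We show that such a bound would imply a separation in complexity theory. All our lower bounds concern exact computation, and we also give short approximate formulas.

## II. $\ell_{1,\infty}$ Ball, Networks, and Egyptian Fractions

In this section, we define the model and identify the slopes of the projection.

### A. Definitions

Let $n,m\ge2$, and let $P$ be the Euclidean projection onto $\{X:\|X\|_{1,\infty}\le1\}$. We write $x_+=\max(x,0)$.

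A *network* is a finite acyclic graph whose inputs are the entries of $Y$. Its other nodes, some of which are outputs, are of two kinds.

- An *affine node* returns $b+\sum_e w_ez_e$, where $z_e$ is the value on the incoming wire $e$. The bias $b$ and the weights $w_e$ are arbitrary reals.
- A *rank node* returns the $k$th largest of its arguments, for a fixed $k$. Its incoming wires have weight 1.

Maxima, minima and sorting are made of rank nodes. A ReLU neuron is an affine node followed by a maximum with 0.

The *length* of a network is its number of paths from an input to an output. This is the number of occurrences of variables when the outputs are written out as formulas. Let $D(n,m)$ be the least length of a network that computes $P$ exactly. The radius is immaterial, since multiplying all biases by $C>0$ gives $Y\mapsto CP(Y/C)$.

### B. Properties

Let $Z_{1,j}\ge\dots\ge Z_{n,j}$ be the sorted absolute values in column $j$, and put $Z_{n+1,j}=0$. Define
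$$S_{k,j}=\sum_{i\le k}Z_{i,j},\qquad R_{k,j}=S_{k,j}-kZ_{k+1,j}.$$
Then $0=R_{0,j}\le\dots\le R_{n,j}$. Up to sign, $R$ is the residual matrix of [1]. For $t\ge0$, let
$$\mu_j(t)=\max\Big(0,\max_{1\le k\le n}\frac{S_{k,j}-t}k\Big),\qquad\Phi(t)=\sum_j\mu_j(t).$$
Equivalently, $\mu_j(t)$ is the least $\mu\ge0$ such that $\sum_i(|Y_{i,j}|-\mu)_+\le t$. It equals $(S_{k,j}-t)/k$ on $[R_{k-1,j},R_{k,j}]$ and vanishes beyond $R_{n,j}$. In particular, $\Phi$ decreases strictly while it is positive.

**Lemma 1** ([5]; see also [7, Prop. 1]). *Let $\theta$ be the least $t\ge0$ with $\Phi(t)\le1$. Then $P(Y)$ is obtained by clipping each column $j$ to $[-\mu_j(\theta),\mu_j(\theta)]$.*

Suppose that $\theta>0$. Let $k_j$ be the least $k$ with $R_{k,j}>\theta$, and let $A$ be the set of columns where it exists. Solving $\Phi(\theta)=1$ gives the expression used in [1]:
$$\theta=\frac{\sum_{j\in A}S_{k_j,j}/k_j-1}{\sum_{j\in A}1/k_j}.\tag{4}$$
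Its denominator belongs to the set of Egyptian fractions, with repetitions allowed,
$$\mathcal H=\Big\{\frac1{k_1}+\dots+\frac1{k_a}\ :\ 1\le a\le m,\ \ k_j\in\{1,\dots,n\}\Big\}.$$
Every element of this set occurs.

**Proposition 1.** *For every $H\in\mathcal H$, there is a nonempty open set on which $X=P(Y)$ is affine and*
$$\sum_{i,i'}\frac{\partial X_{i,1}}{\partial Y_{i',1}}=n-\frac1H.\tag{5}$$

*Proof.* Write $H=\sum_{j\le a}1/k_j$ and let $I=\{(i,j):j\le a,\ i\le k_j\}$. Consider the affine functions of $Y$
$$t=\frac1H\Big(\sum_{(i,j)\in I}\frac{Y_{i,j}}{k_j}-1\Big),\qquad \nu_j=\frac1{k_j}\Big(\sum_{i\le k_j}Y_{i,j}-t\Big)\quad(j\le a).$$
They satisfy $\sum_j\nu_j=1$ identically.

Take $Y_{i,j}=1/a+1/k_j$ on $I$ and $Y_{i,j}=1/(2nm)$ elsewhere. At this matrix, $t=1$ and $\nu_j=1/a$. Hence, in a neighborhood of it, $t$, the $\nu_j$ and all entries are positive, and:

- for $j\le a$, we have $Y_{i,j}>\nu_j$ if $i\le k_j$, and $Y_{i,j}<\nu_j$ otherwise;
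- for $j>a$, we have $\sum_iY_{i,j}<t$.

In this neighborhood, $\mu_j(t)=\nu_j$ for $j\le a$ and $\mu_j(t)=0$ for $j>a$. Thus $\Phi(t)=1$ and $\theta=t$. By Lemma 1, $X$ is affine there and $\sum_iX_{i,1}=\sum_iY_{i,1}-t$. Differentiating gives (5). ∎

### C. Relation between the slopes and the primes

Let $M$ be the least common multiple of the numerators of the elements of $\mathcal H$, written in lowest terms. It is the least common denominator of the slopes (5). These numerators contain large primes. For instance, $\frac12+\frac13+\frac15=\frac{31}{30}$, so the prime 31 already appears for $5\times3$ matrices.

Every $H\in\mathcal H$ is a multiple of $1/\Lambda$ in $(0,m]$. Hence $|\mathcal H|\le m\Lambda$, and every numerator is at most $m\Lambda$. Each slope therefore has only $O(n+\log m)$ bits, but their common denominator is far longer.

**Proposition 2.**

1. *If $n\ge8$ and $m\ge n^2$, then $\log_2M\ge m\Lambda/3$.*
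2. *If $m=n\to\infty$, then $\log_2M\ge\exp\big((1-o(1))n/\ln n\big)$.*
3. *If $m=n\to\infty$, then $|\mathcal H|\le\exp\big(O(n\ln\ln n/\ln n)\big)$.*

The proof is in the Appendix.

## III. Lower Bounds

### A. Arithmetic mechanism

A single constant, such as $1/M$, can contain all the required primes. The next lemma shows that such a constant is useless when it can only be combined with small integer coefficients.

**Lemma 2.** *Let $u\in\mathbb R^D$ and $V,K\ge1$. Let $G$ be a finite set of rationals with denominators at most $K$. Suppose that every $x\in G$ equals $\langle v_x,u\rangle$ for some $v_x\in\mathbb Z^D$ with $\|v_x\|_1\le V$. Then the least common denominator of $G$ is at most $(VK)^D$.*

*Proof.* Choose $x_1,\dots,x_\rho\in G$ whose vectors form a basis of the span of all the $v_x$. Then $\rho\le D$. Choose $\rho$ coordinates on which these vectors have a nonzero determinant $\Delta$. This is an integer, and $|\Delta|\le V^\rho$.

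By Cramer's rule, each $\Delta v_x$ is an integer combination of $v_{x_1},\dots,v_{x_\rho}$. Taking inner products with $u$, each $\Delta x$ is an integer combination of $x_1,\dots,x_\rho$. So $|\Delta|$ times the product of the denominators of the $x_i$ is a common denominator of $G$. ∎

Call a path *relevant* if it goes from an input of the first column to an output of the first column. Its *weight* is the product of the weights of its wires.

**Lemma 3.** *In a network that computes $P$, each number $n-1/H$ with $H\in\mathcal H$ is the sum of the weights of some set of relevant paths.*

*Proof.* Start from the open set of Proposition 1, and visit the nodes in topological order. When a rank node is reached, its arguments are affine on the current open set. Shrink this set to a nonempty open subset on which their order is constant. There the node coincides with one fixed argument, and we delete its other incoming wires.

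At the end, the remaining network is affine and agrees with $P$ on an open set. By the chain rule, the left side of (5) is the sum of the weights of the surviving relevant paths. ∎

### B. Proposed bounds

**Proposition 3.** *A network with arbitrary real weights that computes $P$ has at least*
$$\frac{\log_2M}{2\log_2(m\Lambda)}$$
*relevant paths.*

*Proof.* Let $D$ be the number of relevant paths, and let $u\in\mathbb R^D$ list their weights. By Lemma 3, the slopes (5) are inner products of $u$ with vectors in $\{0,1\}^D$. Lemma 2 gives $M\le(Dm\Lambda)^D$.

If $D\le m\Lambda$, it follows that $M\le(m\Lambda)^{2D}$. If $D>m\Lambda$, the same inequality follows from $M\le(m\Lambda)^{|\mathcal H|}$. ∎

We now draw the consequences.

- **From paths to formulas.** Propositions 2 and 3 give the lower bounds in (2) and (3).

- **From square matrices to all shapes.** By Lemma 1, padding a matrix with zeros commutes with the projection. Fixing inputs to zero creates no paths. Hence the bound for square matrices holds for all shapes, with $\kappa=\min(n,m)$ in place of $n$.

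- **From formulas to ReLU networks.** A ReLU network with $s$ neurons and $L$ hidden layers has at most $n^2(s+1)^L$ relevant paths, even with skip connections. Applying this to its restriction to $\kappa\times\kappa$ matrices gives
$$L\ln(s+1)\ge(1-o(1))\frac{\kappa}{\ln\kappa}.\tag{6}$$
When $m\ge n^2$, Proposition 2(1) improves the right side to $(1-o(1))n$. For square matrices, (6) shows that polynomial size requires $\Omega(n/\ln^2n)$ layers.

Depth alone cannot remove the obstruction. Suppose that every wire carries either a rational weight $a_e/b_e$, with $b_e\ge1$, or one of $r$ arbitrary real constants. For wires of the second kind, put $a_e=b_e=1$. Define the *bit size* as $B=\sum_e\log_2(|a_e|+b_e)$.

**Proposition 4.** *Suppose that such a network, of any depth, computes $P$, and that no path has more than $d$ wires of the second kind. Then*
$$\binom{r+d}{d}\big(B+\log_2(m\Lambda)\big)\ge\log_2M.$$

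*Proof.* Let $u$ list the $\binom{r+d}d$ monomials of degree at most $d$ in the $r$ constants, each divided by $\prod_eb_e$. The weight of a path $\pi$ is one coordinate of $u$ multiplied by the integer $\prod_{e\in\pi}a_e\prod_{e\notin\pi}b_e$.

Distinct paths have distinct sets of wires. So the absolute values of these integers sum to at most $\prod_e(|a_e|+b_e)=2^B$. By Lemma 3, we can apply Lemma 2 with $V=2^B$ and $K=m\Lambda$. ∎

Taking $r=d=0$ shows that a rational network for square matrices has bit size at least $\exp\big((1-o(1))n/\ln n\big)$, whatever its depth.

*a) Pieces along a line.* These bounds are not caused by oscillation. Along a line, the signs of the entries and the order of their absolute values within columns change $O(n^2m)$ times. Between two changes, every $R_{k,j}$ is affine. Also, $\theta$ is convex, because $\Phi$ is jointly convex in $(Y,t)$. Thus each of the conditions $\theta<R_{k,j}$ and $\theta=0$ holds on an interval. Once their truth values are fixed, $P$ is affine by (4) and Lemma 1. So $P$ has $O(n^3m^2)$ pieces along any line.

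## IV. Projection Formulas

### A. A total order without branching

The algorithms of [1], [5] scan the sorted entries of $R$ and stop at the interval containing $\theta$. A formula cannot stop, so we add one contribution from each interval.

Let $N=nm$, put $\tau_0=0$, and let $\tau_1\le\dots\le\tau_N$ be the sorted values $R_{k,j}$ with $k\ge1$. Put $c_k=\frac1k-\frac1{k+1}$ for $k<n$, and $c_n=\frac1n$.

> **Algorithm 1: Projection without branching**
>
> **Data:** $Y\in\mathbb R^{n\times m}$. **Result:** $X=P(Y)$.
>
> 1. Compute $Z$, $S$, $R$ and $\tau$.
> 2. For $0\le\ell<N$: $\ g_\ell\gets(\Phi(\tau_\ell)-1)_+-(\Phi(\tau_{\ell+1})-1)_+$.
> 3. For $0\le\ell<N$: $\ f_\ell\gets\sum_{k,j}c_k\min\big(g_\ell,\ m(R_{k,j}-\tau_\ell)_+\big)$.
> 4. $\theta\gets\sum_\ell\max_{H\in\mathcal H}\big(2g_\ell/H-f_\ell/H^2\big)$.
> 5. $X_{i,j}\gets\operatorname{median}\big(-\mu_j(\theta),\,Y_{i,j},\,\mu_j(\theta)\big)$.

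**Proposition 5.** *Algorithm 1 is a network of length $(nm)^{O(1)}|\mathcal H|$ that computes $P$.*

*Proof.* Let $\theta$ be as in Lemma 1. If $\tau_\ell=\tau_{\ell+1}$, then $g_\ell=f_\ell=0$, and the $\ell$th term of line 4 is zero.

Otherwise, $\Phi$ has a constant slope $-H_\ell$ on $[\tau_\ell,\tau_{\ell+1}]$. Since $\sum_{k'\ge k}c_{k'}=1/k$, we have
$$H_\ell=\sum_{(k,j):\,R_{k,j}>\tau_\ell}c_k\ \in\mathcal H.$$
Moreover, $g_\ell/H_\ell$ is the length of $[\tau_\ell,\tau_{\ell+1}]\cap[0,\theta]$. In particular, $0\le g_\ell\le m(\tau_{\ell+1}-\tau_\ell)$.

If $R_{k,j}>\tau_\ell$, then $R_{k,j}\ge\tau_{\ell+1}$, so the minimum in line 3 equals $g_\ell$. Otherwise this minimum is zero. Hence $f_\ell=g_\ell H_\ell$, and
$$\frac{2g_\ell}H-\frac{f_\ell}{H^2}=\frac{g_\ell}{H_\ell}\Big(1-\Big(1-\frac{H_\ell}H\Big)^2\Big).\tag{7}$$
The maximum over $H\in\mathcal H$ is $g_\ell/H_\ell$. Since $\Phi(\tau_N)=0$, the intervals cover $[0,\theta]$, and line 4 returns $\theta$. Line 5 is Lemma 1.

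The network has a bounded number of layers. Every node has $O(nm)$ arguments, except in one layer, where the nodes have $|\mathcal H|$ arguments. This bounds the number of paths. ∎

Together with $|\mathcal H|\le m\Lambda$ and Proposition 2(3), this completes the proofs of (2) and (3).

*a) Approximation.* Let $0<\delta<1$. In line 4, replace $\mathcal H$ by the numbers $(1+\delta)^i/n$ that lie in $[1/n,m]$. By (7), the computed threshold lies in $[(1-\delta^2)\theta,\theta]$. Each $\mu_j$ is 1-Lipschitz, so every entry of $X$ has error at most $\delta^2\theta$. The length becomes $(nm)^{O(1)}/\delta$.

### B. Unrestricted depth and weights

Section III leaves open very deep networks that multiply many real constants together. The next result shows what a lower bound for them would entail.

**Proposition 6.** *Suppose that $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$ and that the permanent has polynomial-size algebraic branching programs over $\mathbb R$. Then $P$ has ReLU networks with real weights and $(nm)^{O(1)}$ neurons.*

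The proof is in the Appendix. Both hypotheses are believed to be false, but we know of no proof that they cannot hold together.

## V. Application to an Autoencoder Layer

The synthetic experiment of [1] uses an encoder with $m=10^4$ input features and $n=100$ hidden neurons. Thus $m=n^2$, and $\Lambda\approx6.97\cdot10^{40}$. Evaluating our bounds for the exact projection of this weight matrix gives the following.

| Representation | Lower bound |
|---|---|
| Formula with real constants | $7\cdot10^{41}$ occurrences of variables |
| ReLU network, real weights, 3 hidden layers | $4\cdot10^{12}$ neurons |
| Network with rational weights, any depth | bit size $2\cdot10^{44}$ |

By contrast, a grid of fewer than 14,000 values in line 4 of Algorithm 1 gives $\theta$ with relative error $10^{-6}$.

## VI. Conclusion and Perspectives

In this paper, we showed that formula (1) has no short exact analogue for the $\ell_{1,\infty}$ ball. For $m\ge n^2$, we determined the optimal length up to a polynomial factor. The division by $\sum_j1/k_j$ is a single operation in the existing algorithms, yet removing it from a formula has an exponential cost, even with real constants and sorting available. Two questions remain. The first is to close the factor $\ln\ln n$ in the exponent of (3). The second is whether very deep networks with real weights can be small.

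## References

[1] G. Perez, L. Condat, M. Barlaud, Near-linear time projection onto the $\ell_{1,\infty}$ ball; application to sparse neural networks, arXiv:2307.09836.

[2] A. Martins, R. Astudillo, From softmax to sparsemax: a sparse model of attention and multi-label classification, ICML, 2016.

[3] L. Condat, Fast projection onto the simplex and the $\ell_1$ ball, Math. Program. 158 (2016).

[4] M. Ajtai, J. Komlós, E. Szemerédi, Sorting in $c\log n$ parallel steps, Combinatorica 3 (1983).

[5] A. Quattoni, X. Carreras, M. Collins, T. Darrell, An efficient projection for $\ell_{1,\infty}$ regularization, ICML, 2009.

[6] B. Béjar, I. Dokmanić, R. Vidal, The fastest $\ell_{1,\infty}$ prox in the west, arXiv:1910.03749.

[7] L. Condat, Linear-time projection onto the $\ell_{1,\infty}$ norm ball, arXiv:2612.41356.

[8] B. Amos, J. Z. Kolter, OptNet: differentiable optimization as a layer in neural networks, ICML, 2017.

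[9] K. Linehan, R. Balan, Approximation of the proximal operator of the $\ell_\infty$ norm using a neural network, arXiv:2408.11211.

[10] G. Perez, M. Barlaud, Multi-level projection with exponential parallel speedup, arXiv:2405.02086.

[11] C. Hertrich, G. Loho, Neural networks and (virtual) extended formulations, arXiv:2411.03006.

[12] M. Telgarsky, Benefits of depth in neural networks, COLT, 2016.

[13] N. Krishnan, E. Mossel, Depth lower bounds for ReLU networks with binary inputs, arXiv:2606.18540.

[14] C. Haase, C. Hertrich, G. Loho, Lower bounds on the depth of integral ReLU neural networks via lattice polytopes, ICLR, 2023.

[15] G. Averkov, C. Hojny, M. Merkert, On the expressiveness of rational ReLU neural networks with bounded depth, ICLR, 2025.

[16] M. Nair, On Chebyshev-type inequalities for primes, Amer. Math. Monthly 89 (1982).

[17] G. Martin, Denser Egyptian fractions, Acta Arith. 95 (2000).

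[18] S. Bettin, L. Grenié, G. Molteni, C. Sanna, Counting Egyptian fractions, arXiv:1906.11986.

[19] W. Hesse, E. Allender, D. A. M. Barrington, Uniform constant-depth threshold circuits for division and iterated multiplication, J. Comput. Syst. Sci. 65 (2002).

[20] P. Bürgisser, Completeness and Reduction in Algebraic Complexity Theory, Springer, 2000.

## Appendix

### A. Proof of Proposition 2

Write $\Lambda_k=\mathrm{lcm}(1,\dots,k)$. The letter $p$ denotes a prime, and $\pi$ is the prime-counting function. We use the prime number theorem, Mertens' estimate for $\sum1/p$, and the bounds $\Lambda_k\le4^k$ for all $k$ and $\Lambda_k\ge2^k$ for $k\ge7$ [16]. Treating the large primes one at a time is a standard device for Egyptian fractions [17], [18]. We start with two facts.

**Fact A.** *If $\mathcal H$ contains $h/Q$ for $E\ge7$ consecutive integers $h$, then $\log_2M\ge E-\log_2Q$.*

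Indeed, each such $h$ divides $MQ$, and each positive integer up to $E$ divides one of these $h$. Thus $\Lambda_E$ divides $MQ$.

**Fact B.** *Let $k\ge2$. Every multiple $v\ge k$ of $1/\Lambda_k$ is a sum of at most $k^2/2+v$ unit fractions with denominators at most $k$.*

Indeed, $\Lambda_k$ is a product of pairwise coprime prime powers $q\le k$. By the Chinese remainder theorem, $v\equiv\sum_qa_q/q\pmod1$ for some integers $0\le a_q<q$. This sum is less than $k$ and uses at most $k^2/2$ unit fractions. What remains is an integer in $[0,v]$, which we write with terms $1/1$.

*Part 1.* By Fact B with $k=n$, every multiple of $1/\Lambda$ in $[n,m/2]$ belongs to $\mathcal H$. Since $n\le m/8$, there are at least $3m\Lambda/8$ of them. Since $\log_2\Lambda\le m\Lambda/24$, Fact A gives the claim.

*Part 2.* Let $k$ be the least integer with $\Lambda_k\ge n$, so that $k\sim\ln n$. Put
$$W=\prod_{k<p\le n/k}p,\qquad Q=\Lambda_kW,\qquad U=\lceil(k+1)(1+\ln n)\rceil.$$
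Then $\ln Q\sim n/\ln n$. Let $I$ be the set of integers in $[k\Lambda_k,(k+1)\Lambda_k)$. It contains every residue modulo $\Lambda_k$, and every residue modulo each prime $p\mid W$.

Fix an integer $h$ with $U\le h/Q<U+1$. For each $p\mid W$, choose $b_p\in I$ such that $b_pW/p\equiv h\pmod p$. Then $W$ divides $h-\sum_pb_pW/p$. Hence we can choose $b_0\in I$ such that
$$\frac hQ=\sum_{p\mid W}\frac1p\cdot\frac{b_p}{\Lambda_k}+\frac{b_0}{\Lambda_k}+z,\qquad z\in\mathbb Z.$$
The terms before $z$ are positive and sum to less than $(k+1)(1+\sum_{p\mid W}1/p)\le U$. So $0\le z\le U$.

Expand each $b_p/\Lambda_k$ and $b_0/\Lambda_k$ by Fact B, and write $z$ with terms $1/1$. All denominators are at most $n$, because $pk\le n$. The number of terms is at most
$$\big(\pi(n/k)+1\big)\big(k^2/2+k+1\big)+U=\big(\tfrac12+o(1)\big)n.$$
For large $n$, we thus have $h/Q\in\mathcal H$ for $Q$ consecutive integers $h$. Fact A gives $\log_2M\ge Q-\log_2Q$.

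*Part 3.* Let $x=n/\ln n$, which exceeds $\sqrt n$. An integer up to $n$ has at most one prime factor above $x$. Grouping the terms of $H\in\mathcal H$ by this factor gives
$$H=v_0+\sum_{x<p\le n}\frac{v_p}p.$$
Here $v_p$ is a nonnegative multiple of $1/\Lambda_{\lfloor n/p\rfloor}$, and $\sum_pv_p\le n$. The number $v_0\in[0,n]$ has a denominator dividing $\prod_{p\le x}p^{\lfloor\log_pn\rfloor}\le n^{\pi(x)}$, so it takes $\exp(O(n/\ln n))$ values.

The integer parts of the $v_p$ can be chosen in at most $\binom{n+\pi(n)}{\pi(n)}$ ways. Their fractional parts can be chosen in at most $\prod_{x<p\le n}4^{n/p}$ ways. Since $\pi(n)\sim n/\ln n$ and $\sum_{x<p\le n}1/p=O(\ln\ln n/\ln n)$, both counts are $\exp(O(n\ln\ln n/\ln n))$. ∎

### B. Proof of Proposition 6

Let $q=O(n+\log m)$ be an integer with $m\Lambda<2^q$. It suffices to build a ReLU network $T$ of size $q^{O(1)}$ such that $T(h)=1/h$ for all integers $1\le h<2^q$.

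Indeed, replace each bias $b$ of $T$ by a wire of weight $b$ from $g_\ell$, and give it the input $\Lambda f_\ell$. By positive homogeneity, it returns $g_\ell/(\Lambda H_\ell)$ if $g_\ell>0$, and 0 otherwise. Multiplied by $\Lambda$, this replaces the maximum in line 4 of Algorithm 1. Sorting networks handle the other rank nodes.

To build $T$, first extract the bits $h_i$ of $h$, from the highest down. If $h<2^{i+1}$, then $h_i=(h-2^i+1)_+-(h-2^i)_+$, and we continue with $h-2^ih_i$.

Let $F=(2^q)!$. The integer $F/h$ has at most $2^{2q}$ bits. Let $\gamma(h,e)$ be its $e$th bit, with $\gamma(0,e)=0$. Iterated integer multiplication is computable in logarithmic space [19], so $\gamma$ is computable in space $q^{O(1)}$. By the first hypothesis, $\gamma$ has Boolean circuits of polynomial size. With $e_i$ denoting the bits of $e$, consider
$$G(z,\bar z,w)=\sum_{h,e}\gamma(h,e)\prod_{i<q}z_i^{h_i}\bar z_i^{\,1-h_i}\prod_{i<2q}w_i^{e_i}.$$
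By Valiant's criterion and completeness theorem [20, Ch. 2], a family of multilinear polynomials whose 0/1 coefficients have polynomial-size circuits is a projection of permanents of polynomial size. By the second hypothesis, $G$ is then an entry of a product of polynomially many matrices of polynomial size, whose entries are variables or constants.

Substituting $z_i=h_i$, $\bar z_i=1-h_i$ and $w_i=2^{2^i}$ gives $G=F/h$. Evaluating the product from left to right needs only sums, products by constants, and products by bits. Let $K$ bound the absolute values of all intermediate results over the finitely many $h$. For a bit $z$ and $|v|\le K$,
$$zv=(v-K(1-z))_+-(-v-K(1-z))_+.$$
So a ReLU network of polynomial size computes $F/h$, and a final weight $1/F$ gives $T$. ∎
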